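# Gluing Separately Recorded Layers of a Gaussian Graphical Model: Horn's Inequalities and the Identified Set of Interlayer Edges

Claude

*Autonomous unpublished manuscript*

## Abstract

When the layers of a network are recorded separately, each layer's precision matrix can be split into a sparse and a low-rank component. One would like to complete these fits to a single network with interlayer edges. We solve this completion problem when the layerwise components are given and the latent variables of each layer are the nodes of the other layers. The problem asks for a positive definite matrix with prescribed diagonal blocks whose inverse also has prescribed diagonal blocks. Fiedler solved it for $1\times1$ blocks, and Fiedler and Pták for two blocks.

For any number of blocks of any sizes, we prove that a solution exists if and only if there are matrices, one per layer, that sum to zero and have singular values $(1-\rho^2)^{-1/2}-1$. Here $\rho^2$ runs over the eigenvalues of the layer's low-rank component relative to its sparse component. This is an instance of Horn's problem, and a linear program decides it. An explicit flow identifies the set of all solutions with the solution set of a quadratic system. We deduce exactly when two layers must be linked and how many unrecorded variables the fits require. Generically, the interlayer edges are determined up to finitely many choices only for two layers and for two rank patterns with three layers. For any number of layers, a whitened spectral estimator recovers each coupling up to sign and an explicit error, provided the couplings have nearly orthogonal directions and separated strengths.

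## 1 Introduction

Brains, cells and economies are usually measured one modality at a time, although their modalities interact. A multilayer Gaussian graphical model describes such a system by one precision matrix. Its diagonal blocks hold the intralayer edges and its other blocks hold the interlayer edges. If the layers are recorded in separate sessions, no covariance between layers is ever seen. What can such data say about the interlayer edges?

Ondrus, Cribben and Feng (2025) approach this question with multiSLICE. Its first stage splits each layer's precision matrix into a sparse and a low-rank part. Its second stage completes the low-rank parts to one positive semidefinite matrix of the same rank. Their Theorem 5.1 asserts that this completion is unique, but for disjoint layers it is not. If two diagonal blocks equal $I_r$, every orthogonal off-diagonal block gives a completion of rank $r$.

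The second stage makes no use of the sparse parts, and these carry information. Suppose the layers belong to one network. Marginalizing the other layers then creates the low-rank part, and the sparse part is a diagonal block of the joint precision matrix. The first stage therefore supplies the diagonal blocks of *both* the joint precision matrix and its inverse. We call a positive definite matrix with these blocks a *gluing*.

This reading differs from that of Ondrus et al. in two ways. The low-rank part has the negative sign produced by marginalization, and interlayer edges are entries of the joint precision matrix. Taking the first stage as given, we make four contributions.

- We characterize when a gluing exists, for any number of layers of any sizes (Theorem 5.1).
- We describe the set of all gluings (Theorem 5.2). We compute its dimension for generic networks, and for all rational coupling spectra without repeated positive values within a layer (Theorem 5.3).
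- We determine when the fits force edges between two given layers, and the least number of unrecorded variables that can explain them (Corollaries 5.4 and 5.5).
- We show that a whitened form of the multiSLICE alignment recovers nearly orthogonal couplings of separated strengths, up to sign and an explicit error (Theorem 5.6).

## 2 Related methods

Chandrasekaran et al. (2012) give conditions under which one layer's sparse and low-rank parts can be identified and estimated. Low-rank completion from principal blocks (Bishop and Yu, 2014; Chang et al., 2022) relies on overlap between the blocks. Graph quilting (Vinci et al., 2019) gives a superset of the edges between variables never observed together. Naepels et al. (2026) join separately sampled blocks by optimal transport, and Keret et al. (2026) combine local conditional independence information.

Fiedler (1964) characterized the diagonals of a positive definite matrix $K$ and its inverse: the numbers $\sqrt{K_{ii}(K^{-1})_{ii}}-1$ are nonnegative, and none exceeds the sum of the others. Fiedler and Pták (1997) treated two blocks. Eisert et al. (2008) solved the related Gaussian quantum marginal problem with one mode per party. We know of no earlier solution of the general block problem for real positive definite matrices.

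| | Fiedler (1964) | Fiedler and Pták (1997) | Eisert et al. (2008) | This paper |
|---|---|---|---|---|
| Any number of layers | **Yes** | No | **Yes** | **Yes** |
| Any layer sizes | No | **Yes** | No | **Yes** |

Table 1: Explicit compatibility criteria.

Several of our ideas come from symplectic geometry. Our flow is an explicit real version of the deformation arguments of McDuff (1988), Alekseev et al. (2001) and Deltour (2013). Paradan (2020) describes projections of holomorphic coadjoint orbits by polyhedra. That theory covers the quantum problem abstractly, so for Corollary 5.7 we claim only the explicit form and its derivation. For three layers, our cone is the Newell–Littlewood cone, which Gao et al. (2021) relate to Horn's inequalities. The link between conditions (d) and (e) of Theorem 5.1 goes back to O'Shea and Sjamaar (2000).

## 3 Preliminaries

### 3.1 Notation

There are $l\ge2$ disjoint layers, of sizes $p_\alpha$. A matrix $A$ has blocks $A_{\alpha\beta}$, and $A_\alpha=A_{\alpha\alpha}$. The subscript $\setminus\alpha$ collects the layers other than $\alpha$. The operator $\mathcal P$ keeps the diagonal blocks and sets the others to zero. A matrix is *hollow* if $\mathcal P(A)=0$, and $\mathcal H$ is the space of real symmetric hollow matrices.

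We write $\|A\|$ for the operator norm and $|A|=(A^2)^{1/2}$ for symmetric $A$. Spectra are listed in nonincreasing order with multiplicity. Nonnegative spectra are padded with zeros when needed.

### 3.2 Horn's problem

Cut an equilateral triangle with corners $a,b,c$ into $n^2$ unit triangles. A *hive* of size $n$ is a real function on the vertices that vanishes at $a$ and satisfies one inequality per unit rhombus: the values at the obtuse vertices sum to at least the values at the acute vertices. Its *boundary* $(\mu,\nu,\kappa)$ lists its successive increments from $a$ to $b$, from $b$ to $c$, and from $a$ to $c$.

**Fact 1** (Klyachko, 1998; Knutson and Tao, 1999; Fulton, 2000, for the real case). *Let $\mu,\nu,\kappa\in\mathbb R^n$ be nonincreasing. There are real symmetric matrices $A$, $B$, $A+B$ with these spectra if and only if a hive with boundary $(\mu,\nu,\kappa)$ exists. For partitions, the number of integer hives is the Littlewood–Richardson coefficient $c^\kappa_{\mu\nu}$.*

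### 3.3 Problem setting

Let $K\succ0$ be the joint precision matrix. Layer $\alpha$ is sampled on its own, so its data depend only on $\Sigma_\alpha=(K^{-1})_\alpha$. The Schur complement formula gives

$$
\Sigma_\alpha^{-1}=S_\alpha-L_\alpha,\qquad S_\alpha=K_\alpha,\qquad L_\alpha=K_{\alpha,\setminus\alpha}(K_{\setminus\alpha})^{-1}K_{\setminus\alpha,\alpha}. \tag{1}
$$

Necessarily $0\preceq L_\alpha\prec S_\alpha$. Given any such pairs, the set of gluings is

$$
\mathcal G=\{K\succ0:\ K_\alpha=S_\alpha,\ (K^{-1})_\alpha=(S_\alpha-L_\alpha)^{-1}\text{ for all }\alpha\}.
$$

**Remark 1.** Suppose the model restricts only the pairs $(S_\alpha,L_\alpha)$, say by sparsity and incoherence, so that $\Sigma_\alpha$ determines the pair. Every gluing inherits these restrictions. Thus $\mathcal G$ is exactly the identified set: the networks that unlimited unpaired data cannot distinguish from the truth.

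Put $r_\alpha=\operatorname{rank}L_\alpha$, $r=\max_\alpha r_\alpha$ and $R=\sum_\alpha r_\alpha$. We assume $R>0$, since otherwise the only gluing is block diagonal. With $U_\alpha$ orthogonal, write

$$
\tilde L_\alpha=S_\alpha^{-1/2}L_\alpha S_\alpha^{-1/2}=U_\alpha\operatorname{diag}(\rho_{\alpha j}^2)U_\alpha^T,\qquad
\lambda_{\alpha j}=\frac1{\sqrt{1-\rho_{\alpha j}^2}}-1. \tag{2}
$$

We call $\lambda_\alpha$ the *coupling spectrum* of layer $\alpha$. In any gluing, the $\rho_{\alpha j}$ are the canonical correlations between that layer and the rest. Let $S$, $U$ and $\Lambda$ be block diagonal with blocks $S_\alpha$, $U_\alpha$ and $\operatorname{diag}(\lambda_\alpha)$.

## 4 Methodology

We replace the equations defining $\mathcal G$ by a quadratic system, with solution set

$$
\mathcal Z=\{Z\in\mathcal H:\ \mathcal P(Z^2)=2\Lambda\}.
$$

Its solvability is decided by a linear program. Give each $\lambda_\alpha$ length $r$ by adding or deleting zeros. Introduce nonnegative nonincreasing vectors $\mu_{\alpha\beta}=\mu_{\beta\alpha}\in\mathbb R^r$ for $\alpha\ne\beta$. For each $\alpha$, list its vectors as $\mu^{(1)},\dots,\mu^{(l-1)}$. Require vectors $\kappa^{(i)}$ with $\kappa^{(1)}=\mu^{(1)}$ and $\kappa^{(l-1)}=\lambda_\alpha$, and hives with boundaries $(\kappa^{(i-1)},\mu^{(i)},\kappa^{(i)})$ for $2\le i\le l-1$.

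The feasible set is a polytope $\mathcal Q$, described by $O(l^2r^2)$ variables and constraints. For rational $\lambda$, its feasibility and dimension can be computed in polynomial time.

To turn a point of $\mathcal Z$ into a gluing, we solve the differential equation

$$
\frac{dW}{ds}=A-GC-CG,\qquad C=(I+s^2W^2)^{1/2},\qquad A=sW^3(I+C)^{-2}, \tag{3}
$$

where $G$ is the block diagonal solution of $G\mathcal P(C)+\mathcal P(C)G=\mathcal P(A)$.

**Algorithm 1: From the quadratic system to a gluing**

*Input:* the pairs $(S_\alpha,L_\alpha)$ and a point $Z\in\mathcal Z$.

1. Solve (3) on $[0,1]$ with $W(0)=Z$. Set $Y=\Phi(Z):=W(1)$.
2. Set $B=Y+(I+Y^2)^{1/2}$ and $T=S^{-1/2}U(I+\Lambda)^{1/2}$.
3. Return $K=T^{-T}BT^{-1}$.

Our second algorithm is a point estimator. It aligns eigenvectors as multiSLICE does, but it first whitens by the sparse parts, and it lets the eigenvalues decide which layers to join.

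**Algorithm 2: Whitened spectral matching**

*Input:* symmetric first-stage estimates $(\hat S_\alpha,\hat L_\alpha)$ and a gap $g>0$.

1. Diagonalize each $\hat S_\alpha^{-1/2}\hat L_\alpha\hat S_\alpha^{-1/2}$. Extend its unit eigenvectors by zero to the other layers.
2. Pool and sort all eigenvalues above $g/2$. Pair the first with the second, the third with the fourth, and so on.
3. For each pair $a,b$, with eigenvectors $\hat u,\hat v$, return $(ab)^{1/4}\hat S^{1/2}(\hat u\hat v^T+\hat v\hat u^T)\hat S^{1/2}$.

## 5 Theoretical analysis

We first settle existence, then describe all solutions, and finally turn to estimation. Proofs are in the Supplementary Materials.

**Theorem 5.1 (Existence of a gluing).** *Let $0\preceq L_\alpha\prec S_\alpha$ for all $\alpha$. The following are equivalent.*

- *(a) A gluing exists.*
- *(b) $\mathcal Z$ is nonempty.*
- *(c) $\mathcal Q$ is nonempty.*
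- *(d) There are real matrices with $M_1+\dots+M_l=0$ such that the nonzero singular values of $M_\alpha$ are $\lambda_{\alpha1},\dots,\lambda_{\alpha r_\alpha}$.*
- *(e) There are real symmetric matrices with $H_1+\dots+H_l=0$ such that the nonzero eigenvalues of $H_\alpha$ are $\pm\lambda_{\alpha1},\dots,\pm\lambda_{\alpha r_\alpha}$.*

*Any size is allowed in (d) and (e). Sizes $R\times R$ and $2R\times2R$, respectively, suffice.*

**Remark 2.** The possible coupling spectra thus form a convex polyhedral cone, cut out by Horn's inequalities for (e). Only second moments are involved. The theorem therefore describes all possible canonical correlations between each group of variables and the rest, for any random vector with nonsingular covariance.

**Theorem 5.2 (The identified set).** *The map $\Phi$ is a real analytic diffeomorphism of $\mathcal H$, and Algorithm 1 is a homeomorphism from the compact set $\mathcal Z$ onto $\mathcal G$. If $\tau=\sum_\alpha\lambda_{\alpha1}\le1$, then corresponding points satisfy*

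$$
\big\|S_\alpha^{-1/2}K_{\alpha\beta}S_\beta^{-1/2}-U_\alpha Z_{\alpha\beta}U_\beta^T\big\|\le5\tau\qquad(\alpha\ne\beta).
$$

**Remark 3.** The singular values of the first matrix in this bound are the partial canonical correlations of layers $\alpha$ and $\beta$ given the others. Those of $Z_{\alpha\beta}$ are $\sqrt{2\mu_{\alpha\beta,j}}$, and every value of $\mu$ in $\mathcal Q$ occurs (Section A.2). When $\tau\le1$, linear programming therefore gives the extreme values of each partial canonical correlation to within $5\tau$. For comparison, the strongest couplings have order $\sqrt\tau$ when $l$ is fixed.

**Theorem 5.3 (Number of free parameters).** *Suppose a gluing exists.*

*(i) If $\lambda$ is rational and its positive entries are distinct within each layer, then $\dim\mathcal G=\dim\mathcal Q$. In particular, $\mathcal G$ is then finite if and only if $\mathcal Q$ is a single point.*

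*(ii) If $l=2$ and the positive entries of $\lambda_1$ are distinct, there are exactly $2^r$ gluings.*

*(iii) Let $l\ge3$. Fix $S$, ranks $1\le r_\alpha\le R/2$, and a block diagonal $V$ whose block $V_\alpha$ has $r_\alpha$ orthonormal columns. For almost every symmetric hollow $R\times R$ matrix $\Delta$ with $I+\Delta\succ0$, the network $S^{1/2}(I+V\Delta V^T)S^{1/2}$ has latent ranks $r_\alpha$, and its set of gluings is a compact manifold of dimension*

$$
\delta=\sum_{\alpha<\beta}r_\alpha r_\beta-\sum_\alpha\frac{r_\alpha(r_\alpha+1)}2 .
$$

*Moreover, $\delta=0$ exactly for the rank patterns $(1,1,1)$ and $(2,1,1)$, up to order.*

By (1), every network with $l\ge3$ and positive latent ranks has the form in (iii). Even when individual edges are not identified, the data can force structure. Put $\theta_{\alpha j}=\rho_{\alpha j}^2/(1-\rho_{\alpha j}^2)$.

**Corollary 5.4 (Forced interlayer edges).** *Let $l\ge3$. A gluing with $K_{12}=0$ exists if and only if there are $A_1,A_2\succeq0$, with spectra $\theta_1,\theta_2$ up to zeros, such that the spectrum of $(I+A_1+A_2)^{1/2}-I$ and $\lambda_3,\dots,\lambda_l$ together satisfy condition (d). In particular, every gluing has $K_{12}\ne0$ if*

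$$
\sum_j\Big(\sqrt{1+\theta_{1j}+\theta_{2j}}-1\Big)>\sum_{\alpha\ge3}\sum_j\lambda_{\alpha j}.
$$

Common outside influences can be included as one more layer that is never recorded and whose blocks are unrestricted.

**Corollary 5.5 (Unrecorded variables).** *The least size of an unrecorded layer that makes a gluing possible is $\min\operatorname{rank}(M_1+\dots+M_l)$, taken over real matrices with the singular values in (d). For $l=2$ it equals*

$$
\max_{t>0}\big|\#\{j:\lambda_{1j}\ge t\}-\#\{j:\lambda_{2j}\ge t\}\big|.
$$

For point estimation, suppose that the network is built from $m$ *channels*:

$$
K=S+\sum_{e=1}^mK^{(e)},\qquad K^{(e)}=\sigma_eS^{1/2}(u_ev_e^T+v_eu_e^T)S^{1/2}.
$$

Here $u_e$ and $v_e$ are unit vectors, each supported in one layer, and their two layers differ. Let $\Psi$ have these $2m$ vectors as columns, and put $\eta=\|\Psi^T\Psi-I\|$.

**Theorem 5.6 (Recovery of channels).** *Assume $\xi I\preceq S\preceq\xi^{-1}I$ and $0<\sigma_e\le1-\xi$ for some $\xi>0$. Assume that $0,\sigma_1^2,\dots,\sigma_m^2$ are pairwise at least $g$ apart, and that $\|\hat S_\alpha-S_\alpha\|$ and $\|\hat L_\alpha-L_\alpha\|$ are at most $\varepsilon$ for all $\alpha$.*

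*There is $c=c(\xi)>0$ such that, if $\varepsilon+\eta\le cg$, Algorithm 2 returns exactly $m$ channels, each joining the correct pair of layers. After relabelling,*

$$
\min_\pm\|\hat K^{(e)}\pm K^{(e)}\|\le\frac{\varepsilon+\eta}{cg}\qquad\text{for every }e.
$$

*When $\eta=0$, the signs are not identifiable.*

**Remark 4.** For two layers, the singular value decomposition always gives $\eta=0$. For a bounded number of channels with independent uniformly random directions, $\eta=O_P(\max_\alpha p_\alpha^{-1/2})$. Layer sizes and sample sizes may all differ, since they enter only through $\eta$ and $\varepsilon$.

Finally, let $J$ be block diagonal with a standard symplectic matrix for each of $l$ parties. The covariance of a pure Gaussian quantum state is a matrix $\Gamma\succ0$ with $\Gamma J\Gamma=J$. Its local symplectic eigenvalues $\nu_{\alpha j}>0$ are defined by requiring $\Gamma_\alpha J_\alpha^T\Gamma_\alpha J_\alpha$ to have eigenvalues $\nu_{\alpha j}^2$, each twice.

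**Corollary 5.7 (Pure Gaussian states).** *For any numbers of modes per party, numbers $\nu_{\alpha j}$ are the local symplectic eigenvalues of a pure Gaussian state if and only if the $\nu_{\alpha j}-1$ are nonnegative and satisfy condition (d).*

## 6 Worked examples

**Rank one.** If every $r_\alpha=1$, condition (c) asks for a nonnegative symmetric matrix with zero diagonal and row sums $\lambda_{\alpha1}$. Such a matrix exists exactly when no row sum exceeds the total of the others. This is Fiedler's theorem.

**An obstruction that scalar summaries miss.** Take coupling spectra $(3,3)$, $(5)$ and $(2)$. Their maxima satisfy the triangle inequalities, and so do their totals. But Weyl's inequality bounds the second singular value of $M_2+M_3$ by $0+2<3$, so no gluing exists. One unrecorded variable suffices: take $M_1=\operatorname{diag}(3,3)$, $M_2=\operatorname{diag}(-5,0)$ and $M_3=\operatorname{diag}(2,0)$.

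**Three modalities of equal rank.** A generic network has $\delta=3r(r-1)/2$ free parameters. Nevertheless, every $Z\in\mathcal Z$ satisfies $\|Z_{12}\|_F^2=\operatorname{tr}\Lambda_1+\operatorname{tr}\Lambda_2-\operatorname{tr}\Lambda_3$. Under weak coupling, Theorem 5.2 thus identifies the total strength between each pair of modalities to first order.

## 7 Discussion

Our results begin where the first stage ends. They need each layer's decomposition to be identifiable, and they treat outside factors as an additional layer. Theorem 5.3(i) is proved only for rational spectra without repeated positive values in a layer. We claim polynomial time for the linear program, but not for constructing a gluing to a given accuracy. We have not tested the estimator on data.

One open direction is to prescribe an arbitrary graph on the layers, since Corollary 5.4 removes only one link. Another is to find the optimal rate for estimating $\mathcal G$ near the boundary of the cone.

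## Supplementary Materials

### A.1 Proof of Theorem 5.2

**Change of variables.** Let $N=I+\Lambda$. By (2), $S_\alpha^{1/2}\Sigma_\alpha S_\alpha^{1/2}=U_\alpha N_\alpha^2U_\alpha^T$. Hence $K$ is a gluing exactly when $B=T^TKT$ is positive definite and $\mathcal P(B)=\mathcal P(B^{-1})=N$.

The map $B\mapsto Y=(B-B^{-1})/2$ is a homeomorphism from positive definite matrices onto symmetric matrices, with $B^{\pm1}=(I+Y^2)^{1/2}\pm Y$. Gluings therefore correspond to solutions of

$$
Y\in\mathcal H,\qquad\mathcal P\big((I+Y^2)^{1/2}\big)=I+\Lambda. \tag{4}
$$

**A conserved quantity.** In (3) we have $\mathcal P(C)\succeq I$, so

$$
G=\int_0^\infty e^{-t\mathcal P(C)}\,\mathcal P(A)\,e^{-t\mathcal P(C)}\,dt.
$$

Thus $G$ is symmetric and $\|G\|\le\|A\|/2$. The right side of (3) is analytic on $\mathbb R\times\mathcal H$, and it lies in $\mathcal H$ by the choice of $G$.

Along a solution, put $Y=sW$ and $E=W^2(I+C)^{-1}$, so that $s^2E=C-I$. We show that $\mathcal P(E)$ is constant. Since $Y^2=(C-I)(C+I)$,

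$$
sY'=Y+Y^3(I+C)^{-2}-s^2(GC+CG)=2CY(I+C)^{-1}-s^2(GC+CG).
$$

Differentiating $C^2=I+Y^2$ gives $CC'+C'C=YY'+Y'Y$. This determines $C'$ because $C\succ0$. Its solution is

$$
sC'=2(C-I)-s^2(GY+YG).
$$

Indeed, $C$ and $Y$ commute, so after multiplication by $s$ both sides of the equation equal

$$
4C(C-I)-s^2(CGY+YGC+CYG+GYC).
$$

Now $GY+YG$ is hollow, because $G$ is block diagonal and $Y$ is hollow. Therefore $s\,\mathcal P(C)'=2(\mathcal P(C)-I)$. So $\mathcal P(E)=s^{-2}(\mathcal P(C)-I)$ is constant for $s>0$, and by continuity up to $s=0$.

**Global existence.** The number $\tau=\sum_\alpha\|E_\alpha\|$ is conserved. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. With $w=\|W\|$ and $0\le s\le1$, this gives

$$
\tau\ge\|E\|\ge\frac{w^2}{1+\sqrt{1+w^2}}=\sqrt{1+w^2}-1. \tag{5}
$$

Solutions started at either end of $[0,1]$ are thus bounded and extend to the whole interval. Hence $\Phi$ is an analytic diffeomorphism. Comparing $\mathcal P(E)$ at the two ends gives

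$$
\mathcal P\big((I+\Phi(Z)^2)^{1/2}\big)-I=\tfrac12\mathcal P(Z^2)\qquad\text{for all }Z\in\mathcal H. \tag{6}
$$

So $\Phi$ maps $\mathcal Z$ onto the solutions of (4). The set $\mathcal Z$ is closed, and it is bounded because $\|Z\|_F^2=2\operatorname{tr}\Lambda$.

**The bound.** For $Z\in\mathcal Z$, the conserved $\tau$ is the one in the theorem. If $\tau\le1$, then (5) gives $w^2\le3\tau$ and $\|C\|\le2$. Thus $\|W'\|\le3\|A\|\le\frac34s(3\tau)^{3/2}$, and $Y=\Phi(Z)$ satisfies $\|Y-Z\|\le2\tau^{3/2}$.

At $s=1$ we have $B=I+Y+E$, so $\|B_{\alpha\beta}-Y_{\alpha\beta}\|\le\tau$ and $\|B_{\alpha\beta}\|\le3$. Also,

$$
\|N_\alpha^{-1/2}B_{\alpha\beta}N_\beta^{-1/2}-B_{\alpha\beta}\|\le\tfrac12(\lambda_{\alpha1}+\lambda_{\beta1})\|B_{\alpha\beta}\|\le\tfrac32\tau.
$$

Since $S^{-1/2}KS^{-1/2}=UN^{-1/2}BN^{-1/2}U^T$, adding the three errors proves the bound. ∎

### A.2 Proof of Theorem 5.1

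Theorem 5.2 gives (a) ⇔ (b). Call $\lambda$ *admissible* if (b) holds. We use three observations.

1. Admissible tuples form a closed set that is invariant under positive scaling. This follows by scaling $Z$ and from $\|Z\|_F^2=2\operatorname{tr}\Lambda$.
2. A zero diagonal entry of $Z^2$ forces a zero row and column of $Z$. So we may add or delete zeros of $\lambda$ without otherwise changing $\mathcal Z$.
3. For every $Y\in\mathcal H$, the layerwise spectra of $\mathcal P((I+Y^2)^{1/2})-I$ are admissible. This follows from (6) after conjugating by a block diagonal orthogonal matrix.

**(b) ⇔ (c).** Give every layer size $r$. If $Z\in\mathcal Z$, the matrices $A_{\alpha\beta}=\frac12Z_{\alpha\beta}Z_{\alpha\beta}^T$ satisfy $\sum_{\beta\ne\alpha}A_{\alpha\beta}=\Lambda_\alpha$. Moreover, $A_{\alpha\beta}$ and $A_{\beta\alpha}$ have a common spectrum $\mu_{\alpha\beta}$. Applying Fact 1 to the partial sums gives a point of $\mathcal Q$.

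Conversely, take a point of $\mathcal Q$. Apply Fact 1 repeatedly, conjugating each new pair of matrices to match the partial sum already built. A last conjugation gives matrices $A_{\alpha\beta}=O_{\alpha\beta}\operatorname{diag}(\mu_{\alpha\beta})O_{\alpha\beta}^T$, with $O_{\alpha\beta}$ orthogonal, whose sum over $\beta$ is $\Lambda_\alpha$. Then

$$
Z_{\alpha\beta}=O_{\alpha\beta}\operatorname{diag}(2\mu_{\alpha\beta})^{1/2}O_{\beta\alpha}^T
$$

defines a point of $\mathcal Z$.

**(b) ⇒ (d).** Give layer $\alpha$ size $r_\alpha$. For each $t\ge1$, the tuple $t\lambda$ is admissible. By (6), some $Y_t\in\mathcal H$ has $\mathcal P((I+Y_t^2)^{1/2})=I+t\Lambda$. Taking traces shows that $Y_t/t$ is bounded. A subsequential limit $Y$ as $t\to\infty$ is hollow and satisfies $\mathcal P(|Y|)=\Lambda$.

Put $P=(|Y|+Y)^{1/2}$ and $Q=(|Y|-Y)^{1/2}$. Then $PQ=0$ and $\mathcal P(P^2)=\mathcal P(Q^2)=\Lambda$. Let $P^{(\alpha)}$ and $Q^{(\alpha)}$ consist of the columns indexed by layer $\alpha$. Each has orthogonal columns of lengths $\sqrt{\lambda_{\alpha j}}$. So the $R\times R$ matrices $M_\alpha=P^{(\alpha)}(Q^{(\alpha)})^T$ have the required singular values, and they sum to $PQ=0$.

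**(d) ⇒ (b).** Take singular value decompositions $M_\alpha=\sum_j\lambda_{\alpha j}x_{\alpha j}y_{\alpha j}^T$. Let $P$ and $Q$ have the $R$ columns $\sqrt{\lambda_{\alpha j}}\,x_{\alpha j}$ and $\sqrt{\lambda_{\alpha j}}\,y_{\alpha j}$, respectively. Then $PQ^T=0$.

The positive semidefinite matrices $P^TP$ and $Q^TQ$ therefore have product zero, and both have block diagonal part $\Lambda$. Hence $Y=(P^TP-Q^TQ)/2$ is hollow and $|Y|=(P^TP+Q^TQ)/2$. As $t\to\infty$,

$$
t^{-1}\Big(\mathcal P\big((I+t^2Y^2)^{1/2}\big)-I\Big)\longrightarrow\mathcal P(|Y|)=\Lambda.
$$

Observations 3 and 1 show that $\lambda$ is admissible.

**(d) ⇒ (e).** Take $H_\alpha=\begin{pmatrix}0&M_\alpha\\M_\alpha^T&0\end{pmatrix}$.

**(e) ⇒ (b).** The singular values of $H_\alpha$ list each positive $\lambda_{\alpha j}$ twice. By (d) ⇒ (b), this doubled tuple is admissible. The next lemma finishes the proof. ∎

**Lemma A.1.** *If the tuple obtained by listing each entry of $\lambda$ twice is admissible, then so is $\lambda$.*

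*Proof.* The doubled tuple satisfies (c) with hives of size $2r$. Restrict each hive to the triangular grid of mesh two, and divide it by two. Each coarse rhombus inequality is the sum of the inequalities of the four unit rhombi that tile it. The result is therefore a hive of size $r$.

Each boundary vector $x$ is replaced by $((x_{2j-1}+x_{2j})/2)_j$. This preserves order, nonnegativity and all equalities between boundary vectors. It sends the doubled $\lambda_\alpha$ to $\lambda_\alpha$. So $\lambda$ satisfies (c). ∎

### A.3 Proof of Theorem 5.3

**Part (i).** Give layer $\alpha$ size $r_\alpha$. After scaling, we may assume that $\lambda$ has even integer entries.

Let $\mathcal H_{\mathbb C}$ be the space of complex symmetric hollow matrices. For an invertible, block diagonal, lower triangular $b$, put $\chi(b)=\prod_{\alpha,j}(b_\alpha)_{jj}^{\lambda_{\alpha j}}$. Let $\mathcal A_k$ be the space of polynomials on $\mathcal H_{\mathbb C}$ with $f(bZb^T)=\chi(b)^kf(Z)$ for all such $b$.

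We use the identification of symplectic and algebraic quotients (Kempf and Ness, 1979; Guillemin and Sternberg, 1982; Kirwan, 1984). Applied to the product of $\mathbb P(\mathcal H_{\mathbb C})$ with the flag variety of $\prod_\alpha GL(r_\alpha)$, it reads as follows.

**Fact 2.** *Let each $\lambda_\alpha$ be strictly decreasing. The algebra $\bigoplus_k\mathcal A_k$ is finitely generated. For sufficiently divisible $k$, the polynomials in a basis $F=(f_0,\dots,f_n)$ of $\mathcal A_k$ have no common zero on $\{Z\in\mathcal H_{\mathbb C}:\mathcal P(ZZ^*)=2\Lambda\}$. Two points $Z,Z'$ of this set have proportional values of $F$ if and only if $Z'=DZD$ for a diagonal unitary $D$.*

Fix such a $k$ for which $\mathcal A_k$ also generates $\bigoplus_t\mathcal A_{tk}$. The space $\mathcal A_k$ is stable under complex conjugation, so we can choose $F$ with real coefficients. Let $\pi=[F]$ be the associated map to projective space.

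The dimension of $\mathcal A_t$ is the multiplicity of the highest weight $t\lambda$ in the polynomial ring on $\bigoplus_{\alpha<\beta}\mathbb C^{r_\alpha}\otimes\mathbb C^{r_\beta}$. Cauchy's formula, applied to each summand, gives

$$
\dim\mathcal A_t=\sum_{(\mu_{\alpha\beta})}\ \prod_\alpha c^{\,t\lambda_\alpha}_{(\mu_{\alpha\beta})_{\beta\ne\alpha}} .
$$

The sum is over partitions $\mu_{\alpha\beta}=\mu_{\beta\alpha}$, and the factors are iterated Littlewood–Richardson coefficients. By Fact 1, this is the number of integer points of $t\mathcal Q$. Along sufficiently divisible $t$ it grows like $t^{\dim\mathcal Q}$. Hence the closure of the complex image of $\pi$ has dimension $\dim\mathcal Q$.

The Jacobian of $\pi$ has the same generic rank on $\mathcal H$ as on $\mathcal H_{\mathbb C}$. So the real image $\pi(\mathcal H\setminus\{F=0\})$ also has dimension $\dim\mathcal Q$.

We claim that this real image equals $\pi(\mathcal Z)$. Given a real $Z_0$ with $F(Z_0)\ne0$, let $Z$ minimize $\|Z\|_F$ on the closed set $\{Z\in\mathcal H:F(Z)=F(Z_0)\}$. Since $F$ is homogeneous of positive degree, $Z\ne0$. The set is invariant under real $b$ with $\chi(b)=1$.

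Differentiating along $b=e^{tX}$ gives $\operatorname{tr}(XZ^2)=0$ for every real block diagonal lower triangular $X$ with $\operatorname{tr}(X\Lambda)=0$. Thus $\mathcal P(Z^2)$ is a positive multiple of $\Lambda$. A multiple of $Z$ then lies in $\mathcal Z$ and has image $\pi(Z_0)$, which proves the claim.

By Fact 2, two points of $\mathcal Z$ with the same image have entries that agree in absolute value. So $\pi$ has finite fibres on the semialgebraic set $\mathcal Z$. Hence $\dim\mathcal G=\dim\mathcal Z=\dim\mathcal Q$.

**Part (ii).** For $\Delta=S_1^{-1/2}K_{12}S_2^{-1/2}$, equation (1) says that $\Delta\Delta^T=\tilde L_1$ and $\Delta^T\Delta=\tilde L_2$. Let $x_j$ and $y_j$ be the columns of $U_1$ and $U_2$. With distinct positive singular values, the solutions are exactly $\Delta=\sum_{j\le r}\pm\rho_{1j}x_jy_j^T$. Each gives $K\succ0$, because $\rho_{11}<1$.

**Part (iii).** Put $f(\Delta)=\mathcal P((I+\Delta)^{-1})-I$, so that

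$$
S_\alpha^{1/2}\Sigma_\alpha S_\alpha^{1/2}=I+V_\alpha f(\Delta)_\alpha V_\alpha^T .
$$

If $f(\Delta)$ is nonsingular, $\tilde L_\alpha$ has the same column space as $V_\alpha$. By (1), every gluing then has the form in the theorem with the same $V$. In that case $\mathcal G$ is an affine copy of the fibre of $f$ through $\Delta$.

We first find a point at which the differential of $Z\mapsto\mathcal P(Z^2)$ is onto the symmetric block diagonal matrices. Such a matrix $D$ is orthogonal to the image exactly when the hollow matrix $DZ+ZD$ vanishes. Let $\gamma$ be a layer of least rank, $x$ a coordinate vector in it, and $\alpha,\beta$ two other layers. Put $X=Z_{\gamma\alpha}Z_{\alpha\beta}Z_{\beta\gamma}$. Consider two conditions on $Z$.

- *The map $Y\mapsto YX+XY$ is injective.* This holds when $X=I$, which is possible because $r_\gamma\le r_\alpha,r_\beta$.
- *The vectors $x,Zx,\dots,Z^{R-1}x$ form a basis.* The complete multipartite graph with parts of sizes $r_\alpha$ has minimum degree at least $R/2$. By Dirac's theorem it has a Hamiltonian cycle. The adjacency matrix of a Hamiltonian path starting at $x$ satisfies the condition.

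Each condition is the nonvanishing of a nonzero polynomial, so some $Z$ satisfies both. Suppose $DZ=-ZD$ for this $Z$. Then $D_\gamma X=-XD_\gamma$, so $D_\gamma=0$. Hence $DZ^jx=(-1)^jZ^jDx=0$ for every $j$, and $D=0$.

The map $f$ is analytic and $f(sZ)=s^2\mathcal P(Z^2)+O(s^3)$. It is therefore a submersion at $sZ$ for small $s>0$. Its domain is connected, so it is a submersion almost everywhere.

By Sard's theorem, its critical values and the singular matrices together form a null set. The preimage of a null set under a submersion is null. Thus $f(\Delta)$ is a nonsingular regular value for almost every $\Delta$. The fibre is then a manifold of dimension $\delta$, and it is compact by Theorem 5.2.

Finally, $2\delta=\sum_\alpha r_\alpha(R-2r_\alpha-1)$. If every $r_\alpha<R/2$, all terms are nonnegative, and they all vanish only for $(1,1,1)$. If, say, $r_1=R/2$, then $\delta=\sum_{\alpha>1}r_\alpha(r_1-r_\alpha-1)$. These terms are also nonnegative, and they all vanish only for $(2,1,1)$. ∎

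### A.4 Proofs of Corollaries 5.4, 5.5 and 5.7

**Corollary 5.4.** By a block diagonal congruence, assume $S=I$. Then $\Sigma_\alpha-I$ has spectrum $\theta_\alpha$. Merge layers 1 and 2. A gluing with $K_{12}=0$ is a gluing of the merged system in which the merged layer has precision block $I$ and covariance $I+\Theta$. Here $\Theta$ may be any positive semidefinite matrix with diagonal blocks $\Sigma_1-I$ and $\Sigma_2-I$.

Write $\Theta=FF^T$ with block rows $F_1,F_2$, and set $A_\alpha=F_\alpha^TF_\alpha$. Up to zeros, $A_\alpha$ has spectrum $\theta_\alpha$ and $A_1+A_2$ has the spectrum of $\Theta$. By the singular value decomposition, every pair $A_1,A_2$ with spectra $\theta_1,\theta_2$ arises in this way. Theorem 5.1 for the merged system proves the equivalence.

By Ky Fan's inequality, the spectrum of $A_1+A_2$ is majorized by $\theta_1+\theta_2$. Concavity of $\sqrt{1+x}-1$ then shows that the merged coupling spectrum has total at least $\sum_j(\sqrt{1+\theta_{1j}+\theta_{2j}}-1)$. By (d) and the triangle inequality for the nuclear norm, that total is at most $\sum_{\alpha\ge3}\sum_j\lambda_{\alpha j}$. ∎

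**Corollary 5.5.** An unrestricted layer of size $h$ can have any coupling spectrum with at most $h$ positive entries. The first claim is therefore condition (d) with $M_0=-\sum_\alpha M_\alpha$.

For $l=2$, the displayed maximum is at most $h$ exactly when

$$
\lambda_{1,j+h}\le\lambda_{2j}\quad\text{and}\quad\lambda_{2,j+h}\le\lambda_{1j}\qquad\text{for all }j.
$$

These inequalities are necessary by Weyl's inequality, and they clearly suffice when $h=0$.

For $h\ge1$, give both layers size $r$ and put $\mu_j=\min(\lambda_{1j},\lambda_{2j})$. Then $\lambda_{\alpha j}\ge\mu_j\ge\lambda_{\alpha,j+h}$, so $\lambda_\alpha$ and $\mu$ interlace on each residue class modulo $h$. By the converse of the interlacing theorem, on each class $\lambda_\alpha$ is the spectrum of $\operatorname{diag}(\mu)+xx^T$ for a real vector $x$.

Taking direct sums and conjugating gives $\Lambda_\alpha=A_\alpha+E_\alpha$, where $A_\alpha$ has spectrum $\mu$ and $E_\alpha\succeq0$ has rank at most $h$. Build $Z_{12}$ from $A_1,A_2$ as in Section A.2. Choose $Z_{\alpha0}$ with $h$ columns and $Z_{\alpha0}Z_{\alpha0}^T=2E_\alpha$. Condition (b) holds when the unrecorded layer is given the spectrum of $\frac12(Z^2)_0$. ∎

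**Corollary 5.7.** A pure covariance satisfies $\Gamma^{-1}=J^T\Gamma J$. So $\Gamma_\alpha(\Gamma^{-1})_\alpha$ has eigenvalues $\nu_{\alpha j}^2$, each twice. Thus $\Gamma$ is a gluing whose coupling spectra list each $\nu_{\alpha j}-1$ twice, and Lemma A.1 applies.

Conversely, condition (d) gives $B\succ0$ with $\mathcal P(B)=\mathcal P(B^{-1})=\operatorname{diag}(\nu)$. Take covariance $B$ on the positions, $B^{-1}$ on the momenta, and zero between them. This is a pure state with the required local symplectic eigenvalues. ∎

### A.5 Proof of Theorem 5.6

All implied constants depend only on $\xi$. Put $\Psi_0=\Psi(\Psi^T\Psi)^{-1/2}$, so that $\Psi_0$ has orthonormal columns and $\|\Psi-\Psi_0\|\le\eta$. Columns of $\Psi$ in different layers are orthogonal. Each column of $\Psi_0$ therefore stays in its original layer.

Let $\Delta=\sum_e\sigma_e(u_ev_e^T+v_eu_e^T)$, and define $\Delta_0$ in the same way from $\Psi_0$. Then $\|\Delta_0\|\le1-\xi$ and $\|\Delta-\Delta_0\|\le3\eta$. For small $c$ this gives $\|\Delta\|\le1-\xi/2$. By (1),

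$$
\tilde L_\alpha=\Delta_{\alpha,\setminus\alpha}(I+\Delta_{\setminus\alpha})^{-1}\Delta_{\setminus\alpha,\alpha}.
$$

This expression is Lipschitz in $\Delta$ on the ball of radius $1-\xi/2$, with a constant depending only on $\xi$.

In an orthonormal basis adapted to the layers, $I+\Delta_0$ is the direct sum of an identity matrix and the blocks $\begin{pmatrix}1&\sigma_e\\\sigma_e&1\end{pmatrix}$. Its whitened low-rank component in layer $\alpha$ is therefore

$$
\tilde L_\alpha^0=\sum_{e\text{ meeting }\alpha}\sigma_e^2\,w_{e\alpha}w_{e\alpha}^T,
$$

where $w_{e\alpha}$ is the column of $\Psi_0$ belonging to channel $e$ and layer $\alpha$. This does not depend on the signs of the channels, which proves the last claim of the theorem.

The matrix square root and its inverse are Lipschitz in operator norm on matrices with spectrum in $[\xi/2,2/\xi]$. Hence

$$
\|\hat S_\alpha^{-1/2}\hat L_\alpha\hat S_\alpha^{-1/2}-\tilde L^0_\alpha\|\le\zeta=O(\varepsilon+\eta).
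$$

Choose $c$ so that $\zeta<g/4$. By Weyl's inequality, exactly $2m$ pooled eigenvalues exceed $g/2$. Two of them lie within $\zeta$ of each $\sigma_e^2$, one from each layer that channel $e$ joins. Sorting therefore pairs them correctly.

By the Davis–Kahan theorem, their eigenvectors are within $O(\zeta/g)$ of the $w_{e\alpha}$, up to sign. Also, $(ab)^{1/4}$ lies between $\sqrt a$ and $\sqrt b$, so it is within $\zeta/\sqrt g$ of $\sigma_e$. Combining these bounds with $\|\Psi-\Psi_0\|\le\eta$, $\|\hat S^{1/2}-S^{1/2}\|=O(\varepsilon)$ and $g\le1$ gives an error of $O((\varepsilon+\eta)/g)$ for each channel. Decreasing $c$ if necessary completes the proof. ∎
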